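# Number statistics for β-ensembles with regular analytic potentials: exact asymptotics for deviations beyond ln N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_{\mathcal I}$ be the number of particles of an $N$-particle $\beta$-ensemble in a fixed finite union of intervals $\mathcal I$ with endpoints in the bulk. We assume that the potential is real analytic and that its equilibrium measure is compactly supported and regular, with any number of cuts. Let $k$ be the deviation of $n$ from the equilibrium value of $N_{\mathcal I}$. For every $\beta>0$ we determine $\mathbb P(N_{\mathcal I}=n)$ up to a factor $1+o(1)$ in the whole range $\ln N\ll|k|\le cN$. The formula also holds for larger deviations, provided $n/N$ stays in a compact subset of $(0,1)$ on which the constrained equilibrium measure is regular. It consists of the Coulomb gas rate function, an entropy term and an explicit prefactor. For $\ln N\ll|k|\ll N$ and one cut, the prefactor does not depend on the potential. For $|k|=O(\ln N)$ we determine the probability up to a bounded factor.

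## I. Introduction

Counting the particles of a one-dimensional trapped Fermi gas at zero temperature is a problem about random matrices. In the ground state of a harmonic trap, the rescaled positions of $N$ free fermions have the joint density

$$\frac1{Z_N}\prod_{i<j}|x_i-x_j|^\beta\,e^{-\beta N\sum_iV(x_i)},\qquad x_1<\dots<x_N, \tag{1}$$

with $\beta=2$ and $V(x)=x^2/2$. Inverse-square interactions give other values of $\beta$, and certain other traps give other potentials [2].

Marino, Majumdar, Schehr and Vivo [1] studied the number $N_{\mathcal I}$ of particles in an interval by the Coulomb gas method, extending work on the half-line [3]. Their main formula is

$$\mathbb P(N_{\mathcal I}=n)\approx e^{-\beta N^2\psi(n/N)}, \tag{2}$$

where $\psi$ is the energy cost of the constraint and $\approx$ compares logarithms at fixed $n/N$. For a deviation $k$ from the minimum they found $N^2\psi\simeq\pi^2k^2/(4\ln(N/|k|))$. They then read off the number variance by using (2) for $k$ much smaller than $N$. This raises two questions: for which $k$ is (2) valid, and what turns it into an equivalent of the probability itself?

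The rigorous results lie at the two ends of the range of $k$. At the lower end, Bourgade, Mody and Pain [4] proved the central limit theorem for one-cut potentials and all $\beta$. Fisher–Hartwig asymptotics reach deviations of order $\ln N$. They are known for $\beta=2$ [5, 6], and Chhaibi, Méliot, Najnudel and Nikeghbali [7] recently proved them for the circular ensemble at every $\beta$. See also [8] for the Airy and sine processes.

At the upper end, (2) follows from the large deviation principle of [9]. Borot and Guionnet [10] proved complete expansions of partition functions whose equilibrium measure has well separated cuts (see also [11]), and these apply at a fixed regular value of $n/N$. For the local limit processes, Holcomb and Valkó [12] proved a large deviation principle in the bulk. Liu and Zhang [13] found exact asymptotics for a fixed number of points in a long interval.

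In between, the constrained density has a gap of width about $|k|/(N\ln(N/|k|))$ at each endpoint of $\mathcal I$. This gap closes when $k=o(N)$, so the expansions of [10] do not apply. It is wide compared with the particle spacing precisely when $|k|\gg\ln N$.

We obtain the probability up to a factor $1+o(1)$ throughout this range, for every $\beta>0$, for regular analytic potentials, and for any number of endpoints in the bulk. We know of no earlier result of this precision for the ensembles (1) when $\ln N\ll|k|\ll N$. At fixed $n/N$ the existence of the asymptotics is due to [10], and we add a closed formula for the constant.

Several ingredients are borrowed. The entropy correction goes back to Dyson and to Fogler and Shklovskii [14]. The factor $\tau$ below is Zamolodchikov's correlator of twist fields [15]. For $\beta=2$ the constant with several cuts was computed in [6], and Chekhov [16] derived a formal expression for general $\beta$. We estimate moments of the loop equation as in [4], change variables as in [17], and integrate a differential identity starting from a Selberg integral as in [13, 18]. The main new step is a resolvent bound at fixed particle numbers that holds while the gaps close (Lemma 4).

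Section II states the results. Section III sets up the Coulomb gas and Section IV estimates its resolvent. Section V computes the prefactor, and Section VI deduces the number statistics. We conclude in Section VII. The Appendix analyses narrow gaps.

## II. Setting and summary of results

The particles lie in an interval $J$ on which $V$ is real analytic, including at any endpoint belonging to $J$. We assume that $V\to+\infty$ at a finite endpoint not in $J$, and that $\liminf V(x)/\ln|x|>1$ at an infinite endpoint. Put

$$\theta=\beta/2,\qquad b=1-\theta,\qquad\gamma=\theta+\theta^{-1}-3 .$$

The logarithmic energy, the action and the entropy are

$$\mathcal E(\nu)=-\iint\ln|x-y|\,d\nu\,d\nu,\qquad S[\rho]=\int V\rho+\tfrac12\mathcal E(\rho),\qquad H[\rho]=-\int\rho\ln\rho .$$

A density is *regular* if its support $\Sigma$ consists of disjoint compact intervals $\Sigma_0,\dots,\Sigma_g$, called cuts, on which

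$$\pi\rho(x)=M(x)\prod_e|x-e|^{\alpha_e}.$$

Here $M$ is positive and real analytic on $\Sigma$, and $e$ runs over the edges of the cuts. An edge is soft if $\alpha_e=\frac12$ and hard if $\alpha_e=-\frac12$.

We shall minimize $S$ over probability densities with prescribed masses in given regions. A minimizer has an effective potential $V_{\rm eff}=V-\int\ln|\cdot-y|\rho(y)dy-C\ge0$, which vanishes on the support. The Lagrange constant $C$ takes one value in each region. We call the minimizer *regular* if:

- its density is regular;
- its hard edges are exactly the edges lying on the boundary of a region;
- $V_{\rm eff}>0$ off the support, including its limits at a boundary point from a side where there is no support.

**Standing assumptions.** The unconstrained minimizer $\bar\rho$ is regular, with $\bar g+1$ cuts. The set $\mathcal I\subset J$ is a finite union of nondegenerate intervals with disjoint closures. Its boundary points in $J$, the *walls* $w_1<\dots<w_m$ with $m\ge1$, lie in the interior of the support of $\bar\rho$.

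Let $\rho_\kappa$ minimize $S$ subject to $\rho(\mathcal I)=\kappa$, and set

$$\bar\kappa=\bar\rho(\mathcal I),\qquad\psi(\kappa)=S[\rho_\kappa]-S[\bar\rho],\qquad\phi(\kappa)=H[\rho_\kappa]-H[\bar\rho].$$

Thus $\psi$ is the rate function of [1]. We call $\kappa$ regular if $\kappa=\bar\kappa$ or if the minimizer $\rho_\kappa$ is regular.

*The prefactor.* Contour integrals include the factor $1/2\pi i$. For a regular density let $\sigma(z)=\prod_e(z-e)^{1/2}\sim z^{g+1}$, with branch cuts on $\Sigma$. Let $\mathsf P_{il}=\oint_{\Sigma_i}z^{l-1}/\sigma$ for $1\le i,l\le g$. Define

$$\tau=|\det\mathsf P|^{-1/2}\prod_{e<e'}|e-e'|^{-1/8},$$

$$\Phi=-\sum_{e<e'}\alpha_e\alpha_{e'}\ln|e-e'|-\sum_e\alpha_e\ln M(e)-\min_{\nu_c}\Big\{\tfrac12\mathcal E(\nu_c)+\int\ln M\,d\nu_c\Big\}. \tag{3}$$

The minimum is over signed measures of finite energy on $\Sigma$ with $\nu_c(\Sigma_i)=-\sum_{e\in\Sigma_i}\alpha_e$.

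Let $B_N=\frac1{N!}\prod_{j=1}^N\Gamma(1+\theta j)$. Stirling's formula defines a constant $\omega=\omega(\beta)>0$ by

$$\ln B_N=\tfrac\theta2N^2\big(\ln\theta N-\tfrac32\big)-\tfrac b2N(\ln N-1)+\tfrac N2\ln(2\pi\theta^{1+\theta})+\tfrac\gamma{12}\ln N+\ln\omega+O(N^{-1}). \tag{4}$$

For $\beta=2$ one has $\ln\omega=\zeta'(-1)$. Define $A_e$ by $\pi\rho(x)\sim A_e|x-e|^{\alpha_e}$ at $e$. The prefactor is

$$\mathcal A_N[\rho]=\tau\,e^{(\gamma+1)\Phi/2}\prod_{e\ \rm soft}\omega_s(NA_e)^{\gamma/24}\prod_{e\ \rm hard}\omega_h(NA_e)^{\gamma/8}, \tag{5}$$

where $\omega_s=\omega^{1/2}2^{(\gamma+2)/8}$ and $\omega_h=\omega^{3/2}\theta^{-1/2}2^{-7\gamma/24-1/4}$. We also write

$$\mathcal Z_N[\rho]=\Big[\frac{2\pi\theta^\theta}{\Gamma(1+\theta)}\Big(\frac{\mathrm e}{2\pi N}\Big)^b\Big]^N\mathcal A_N[\rho]\,e^{-\beta N^2S[\rho]+bNH[\rho]}. \tag{6}$$

*Theta sums.* If $\sum_i h_i=0$, let $\eta_{\mathbf h}$ be the signed measure on $\Sigma$ of least energy with masses $\eta_{\mathbf h}(\Sigma_i)=h_i$. Put

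$$\mathcal W_\rho(\mathbf h)=\exp\Big(-\theta\,\mathcal E(\eta_{\mathbf h})-b\int\ln\rho\,d\eta_{\mathbf h}\Big).$$

For regular $\kappa=n/N\ne\bar\kappa$, let $\Theta_N(\kappa)=\sum\mathcal W_{\rho_\kappa}(\mathbf h)$. The sum is over $h_i\in\mathbb Z-N\rho_\kappa(\Sigma_i)$ that add up to zero over the cuts in $\mathcal I$ and to zero over the other cuts.

Choose a point in each gap of $\bar\rho$. These points divide $J$ into *blocks*, and the walls divide the blocks into *cells*. Let $\mathbf p(\kappa)$ list the masses that $\rho_\kappa$ gives to the blocks. Let $\vartheta_N(\kappa)=\sum\mathcal W_{\bar\rho}(\mathbf h)$, summed over $\mathbf h\in\mathbb Z^{\bar g+1}-N\mathbf p(\kappa)$ with $\sum h_i=0$. If $\bar\rho$ has one cut, then $\vartheta_N=1$.

**Theorem 1.** *Fix $\beta>0$ and make the standing assumptions. Write $\kappa=n/N$ and $k=n-N\bar\kappa$. Every value in a neighbourhood of $\bar\kappa$ is regular, and the following hold as $N\to\infty$.*

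*(i) If $\kappa$ stays in a compact set of regular values in $(0,1)$ and $|k|/\ln N\to\infty$, then*

$$\mathbb P(N_{\mathcal I}=n)\sim\frac{\mathcal A_N[\rho_\kappa]\,\Theta_N(\kappa)}{\mathcal A_N[\bar\rho]\,\vartheta_N(\bar\kappa)}\;e^{-\beta N^2\psi(\kappa)+bN\phi(\kappa)}. \tag{7}$$

*(ii) If $\ln N\ll|k|\ll N$ and $\ell_k=\ln(N/|k|)$, then*

$$\mathbb P(N_{\mathcal I}=n)\sim\sqrt{\frac{\beta\pi}{2m\ell_k}}\left[\frac{2\omega^2}\beta\Big(\frac{\pi|k|}{m\ell_k}\Big)^{\gamma/6}\right]^m\frac{\vartheta_N(\kappa)}{\vartheta_N(\bar\kappa)}\;e^{-\beta N^2\psi(\kappa)+bN\phi(\kappa)}. \tag{8}$$

*In particular $\ln\mathbb P(N_{\mathcal I}=n)\sim-\beta\pi^2k^2/(2m\ell_k)$.*

*(iii) For fixed $B$, uniformly in $|k|\le B\ln N$,*

$$\mathbb P(N_{\mathcal I}=n)\asymp(\ln N)^{-1/2}\exp\Big(-\frac{\beta\pi^2k^2}{2m\ln N}\Big).$$

Here $\sim$ means that the ratio tends to one, and $\asymp$ that it is bounded above and below by positive constants.

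The theorem follows from a statement about the joint law of all the counts. Let $\mathbf n=N\mathbf q$ list the numbers of particles in the cells, and let $N\mathbf p$ list their totals in the blocks. Write $Z_{\mathbf q}$ and $Z_{\mathbf p}$ for the corresponding parts of $Z_N$, and $\rho_{\mathbf q}$ and $\rho_{\mathbf p}$ for the minimizers with these masses. Let $\bar{\mathbf q},\bar{\mathbf p}$ be the masses of $\bar\rho$. The excess to the left of the $j$-th wall is

$$k_j=N(\rho_{\mathbf q}-\rho_{\mathbf p})((-\infty,w_j]).$$

**Theorem 2.** *Fix $\beta>0$, $B\ge1$ and $\delta\in(0,1)$, and make the standing assumptions. There are $c,C>0$ such that, if $|\mathbf q-\bar{\mathbf q}|\le c$ and $C\ln N\le|\mathbf k|\le B\min_j|k_j|$, then*

$$Z_{\mathbf q}=\mathcal Z_N[\rho_{\mathbf q}]\left(1+O\Big(\big(\ln(N/|\mathbf k|)/|\mathbf k|\big)^{1-\delta}\Big)\right).$$

*β-Gaussian ensemble.* Take $V=x^2/2$ and $\mathcal I=[-L,L]$ with $0<L<\sqrt2$. Every $\kappa\in(0,1)$ is regular. Indeed, the resolvent equation of [1] gives $(V'-G)^2=z^2-2+A/(z^2-L^2)$, where $G$ is the Stieltjes transform of $\rho_\kappa$ and $A\ne0$ for $\kappa\ne\bar\kappa$. All three cells carry mass, so there are six edges, and they exhaust the zeros and poles. Hence (7) holds on every compact subset of $(0,1)$ as soon as $|k|\gg\ln N$. For free fermions and $\ln N\ll|k|\ll N$,

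$$\mathbb P(N_{[-L,L]}=n)\sim e^{4\zeta'(-1)}\Big(\frac\pi{2\ell_k}\Big)^{1/6}|k|^{-1/3}\,e^{-2N^2\psi(n/N)}.$$

*β-Wishart ensemble.* The assumptions hold for $V=x/2$ on $[0,\infty)$, the potential used in the calculations of [1]. They also hold for $V=x/2-\alpha\ln x$ with fixed $\alpha>0$.

## III. The Coulomb gas

### A. Two families of gases

We shall deform the density and let the potential follow. For a regular density $\rho$, put $f_z(x)=1/(z-x)$ and $G(z)=\rho(f_z)$. Near each cut let $Y=\pm M(z)\prod_e(z-e)^{\alpha_e}$, with the sign fixed by $Y(x+i0)=i\pi\rho(x)$. Then $V'=G+Y$ is holomorphic near $\Sigma$, and $V_{\rm eff}'=Y$ off $\Sigma$. The function $\sigma/Y$ is holomorphic near $\Sigma$ and vanishes exactly at the hard edges.

The *gas of $\rho$* has this potential, with $N\rho(\Sigma_i)\in\mathbb N$ particles in a closed interval $D_i\supset\Sigma_i$ that stops at any hard edge. Let $Z$ be its partition function, $\mathcal L=\sum_i\delta_{x_i}$, $\xi=\mathcal L-N\rho$ and $u(z)=\xi(f_z)$. Since $\xi(D_i)=0$,

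$$\hat Z:=Ze^{\beta N^2S[\rho]}=\int\exp\Big(-\beta N\mathcal L(V_{\rm eff})+\theta\iint_{x\ne y}\ln|x-y|\,d\xi\,d\xi\Big)d\mathbf x. \tag{9}$$

*Separated gases.* The $D_i$ are a fixed distance apart and extend a small fixed distance beyond each soft edge. The lengths of the cuts are bounded above and below. On each cut, the density divided by its two edge factors is holomorphic in a fixed complex neighbourhood of $D_i$, with modulus bounded above and below. Either the cuts stay in a bounded set, or they are fixed shapes placed on $\Sigma_i=[iR,iR+4]$, with $R$ large and $R\le N^2$.

*Narrow gases.* Fix a small closed neighbourhood $D$ of $\operatorname{supp}\bar\rho$ in $J$, and a small complex neighbourhood $\Omega$ of $D$. The $D_i$ are the pieces into which the walls cut $D$, and

$$Y(z)=Y^\circ(z)\prod_{j=1}^m\sqrt{1-\frac{\epsilon_j}{z-w_j}}. \tag{10}$$

Here $Y^\circ$ belongs to a regular density $\rho^\circ$, not necessarily normalized, with the same hard edges as $\bar\rho$. Its soft edges, and its function $M$ on $\Omega$, are within a small constant $a$ of those of $\bar\rho$. We also require $\epsilon:=\max|\epsilon_j|\le a$. There is a gap between the hard edge $w_j$ and the soft edge $w_j+\epsilon_j$, unless $\epsilon_j=0$, which we allow. We call the gas *balanced* if $\epsilon\le B\min|\epsilon_j|$ for a fixed $B$. Put

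$$\ell=\ln(1/\epsilon),\qquad\mu=N\epsilon,\qquad d(z)=\epsilon+\min_j|z-w_j|.$$

For separated gases put $\epsilon=d=1$ and $\mu=N$.

Constants are uniform in each family and under small displacements of the walls. We write $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$, with $p\ge2$ fixed but arbitrary. The notation $X\prec X'$ means $X\le C_\delta\mu^\delta X'$ for every $\delta>0$.

The first lemma is standard (compare [10]). Let $\|\xi\|_*=\sup\{|\xi(f)|:\|f\|_{C^1}\le1\}$.

**Lemma 1.** *In both families $\mathbb P(\|\xi\|_*>t)\le e^{CN\ln N-ct^2}$. The one-point density is at most $e^{-cN}$ in any region where $V_{\rm eff}$ is bounded away from zero. The bound on $\xi$ also holds for (1), unconditioned or conditioned on counts, if the minimizer is regular or narrow. Such a region then contains a particle with probability at most $e^{-cN}$.*

*Proof.* Apply Jensen's inequality to (9), with independent particles drawn from the normalized pieces of $\rho$. This gives $\hat Z\ge e^{-CN\ln N}$. Let $\tilde\xi$ be obtained by spreading each particle over a circle of radius $N^{-3}$. The logarithmic potential of $\rho$ is uniformly $\frac12$-Hölder. Hence the integrand of (9) is at most $\exp(CN\ln N-\beta N\mathcal L(V_{\rm eff})-\theta\mathcal E(\tilde\xi))$. For test functions supported near the cuts, $|\tilde\xi(f)|^2\le C\|f\|_{C^1}^2\mathcal E(\tilde\xi)$, and $\mathcal L(V_{\rm eff})$ controls the remaining particles. This proves the first bound.

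Now condition on all particles but one, and fix a small $\delta>0$. Outside an event of probability $e^{-cN^2}$, upper semicontinuity of the logarithm bounds the weight of that particle by $e^{-\beta N(V_{\rm eff}/2-\delta)}$, after removal of the Lagrange constant. Jensen's inequality bounds the integral of the weight from below by $e^{-\delta N}$. On the $D_i$ the conditional density is always at most $e^{CN}$, so the exceptional event is negligible. ∎

We may therefore discard $J\setminus\bigcup D_i$. Boundary terms at an end of $D_i$ lying a fixed distance beyond a soft edge are exponentially small, and we omit them.

### B. The constrained density near the minimum

Let $r_0$ be a small constant, fixed in Lemma 4 before $a$ is chosen. Let $\Gamma_0$ be the contour at distance $r_0/10$ from $D$. Let $\mathcal H$ consist of the walls and the hard edges of $\bar\rho$.

**Lemma 2.** *Let $u$ be the Stieltjes transform of a signed measure on $D$ with zero mass in each block. Suppose that on $\Gamma_0$*

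$$Tu=\sum_{w\in\mathcal H}\frac{\Lambda_w}{z-w}+\Delta+F,$$

*where $\Delta$ is holomorphic in $\Omega$ and $\sup_{\Gamma_0}|T-\bar Y|$ is small enough. Then*

$$\|u\|_{L^2(\Gamma_0)}\le C\big(\max_j|\Lambda_{w_j}|+\|F\|_{L^2(\Gamma_0)}\big).$$

*Proof.* We may assume $T=\bar Y$, by adding $(\bar Y-T)u$ to $F$ and absorbing it at the end. Multiply by $\bar\sigma/\bar Y$, which removes the poles at the hard edges. Apply the Cauchy projection onto functions that are holomorphic outside $\Gamma_0$ and vanish at infinity. This projection is bounded on $L^2(\Gamma_0)$. It shows that $\bar\sigma u$ obeys the stated bound up to a polynomial of degree less than $\bar g$.

The periods of $u$ around the components of $D$ vanish, and this bounds the polynomial. Here we use that $\mathsf P$ is invertible: a real polynomial $P$ with $\oint_{\Sigma_i}P/\sigma=0$ has a zero in $\Sigma_i$. ∎

**Lemma 3.** *(a) A regular minimizer with prescribed mass on each cut stays regular under small changes of the masses, and depends analytically on them. Its derivative in the direction $\mathbf h$ is $\eta_{\mathbf h}$. Thus $S$ has Hessian $\mathcal E(\eta_{\mathbf h})$, and $H$ has derivative $-\int\ln\rho\,d\eta_{\mathbf h}$.*

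*(b) For $\mathbf q$ near $\bar{\mathbf q}$, the density $\rho_{\mathbf q}$ is narrow, and*

$$k_j=\tfrac N2\rho^\circ(w_j)\epsilon_j\ell+O(\mu),\qquad N^2\big(S[\rho_{\mathbf q}]-S[\rho_{\mathbf p}]\big)=\frac{\pi^2|\mathbf k|^2}{2\ell}\big(1+O(1/\ell)\big). \tag{11}$$

*In particular $|\mathbf k|\asymp\mu\ell$ and $\ell=\ln(N/|\mathbf k|)+\ln\ln(N/|\mathbf k|)+O(1)$.*

*Proof.* We adapt arguments from [19].

(a) For given edges and masses, the Euler–Lagrange equalities have a unique signed solution. It satisfies $V'-G=h/\sigma$, where $h$ is holomorphic near $\Sigma$ and analytic in the parameters. The soft edges are determined by $h(e)=0$. When these equations hold, $\partial_eG$ is the transform of a measure with zero mass and constant potential on each cut, so it vanishes. Hence $\partial_eh=-h/(2(z-e))$. The Jacobian of the equations is then diagonal, with entries $h'(e)/2\ne0$, and the implicit function theorem applies. The strict inequalities persist, and differentiating the equalities gives $\eta_{\mathbf h}$.

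(b) Minimize first on $D$. Let $\Pi$ be the polynomial with simple zeros at the walls and at the ends of $D$. Varying the minimizer along the field $\Pi(x)/(z-x)$ shows that $\Pi\,(V'-G)^2$ is holomorphic in $\Omega$. As $\mathbf q\to\bar{\mathbf q}$, the minimizer converges weakly to $\bar\rho$, so this function converges to $\Pi\bar Y^2$.

By Hurwitz's theorem it has one simple real zero near each zero of $\Pi\bar Y^2$. The densities therefore converge in $L^{3/2}$, and their potentials converge uniformly. So $V_{\rm eff}$ stays positive away from $\operatorname{supp}\bar\rho$. The minimizer on $D$ is then the minimizer on $J$, and it has the form (10).

Apply Lemma 2 to $u=G_{\mathbf q}-G_{\mathbf p}$ and $T=(Y_{\mathbf q}+Y_{\mathbf p})/2$. The function $Tu=(Y_{\mathbf p}^2-Y_{\mathbf q}^2)/2$ has residues $O(\epsilon)$ at the walls. Hence $u=O(\epsilon)$ on $\Gamma_0$, and the edges and functions $M$ of $\rho^\circ$ and $\rho_{\mathbf p}$ differ by $O(\epsilon)$.

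Now integrate (10) up to $w_j$, expanding the square roots where $|x-w_l|>2\epsilon$. The $j$-th factor gives $\frac12\rho^\circ(w_j)\epsilon_j\ell+O(\epsilon)$. The other factors give principal values of size $O(\epsilon)$. This proves the first formula.

At fixed $\mathbf p$, the derivative of $S[\rho_{\mathbf q}]$ in $k_j/N$ is the jump of the Lagrange constant:

$$-\int_{\text{gap }j}Y=\tfrac{\pi^2}2\rho^\circ(w_j)\epsilon_j(1+O(\epsilon))=\frac{\pi^2k_j}{N\ell}+O\Big(\frac{|\mathbf k|}{N\ell^2}\Big).$$

Integrating along the ray from $0$ to $\mathbf k$ gives the second formula. ∎

## IV. Resolvent method

For a smooth field $v$ define

$$\Xi v(x)=V'(x)v(x)-\int\frac{v(x)-v(y)}{x-y}\rho(y)\,dy,\qquad Q[v]=\iint\frac{v(x)-v(y)}{x-y}\,d\xi\,d\xi,$$

and put $\mathcal R[v]=\xi(\Xi v)-Q[v]/2N$. If $v$ vanishes at the walls and hard edges, integration by parts gives the loop equation

$$\beta N\,\mathbb E\big[\mathcal R[v]F\big]=\mathbb E\Big[b\,\mathcal L(v')F+\sum_iv(x_i)\partial_iF\Big]. \tag{12}$$

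Taking $F=\overline{\mathcal R}|\mathcal R|^{p-2}$ and using Hölder's inequality, we obtain

$$\|\mathcal R[v]\|_p\le C\Big\|\tfrac1N|\mathcal L(v')|+\Big(\tfrac1N\sum_i|v(x_i)\partial_i\mathcal R[v]|\Big)^{1/2}\Big\|_p . \tag{13}$$

In particular $\|\mathcal R[v]\|_p\le C\|v\|_{C^2}$.

### A. A bound that holds while the gaps close

**Lemma 4.** *For a narrow gas put $K=1+(\ln N)/\ell$ and $U=\|u\|_{L^2(\Gamma_0)}$. Then $\|U\|_p\le CK$. If $N^{-3}\le r\le r_0$ and $|z-w_j|\le r$, then*

$$\|u(z)\|_p\le CKr/(\operatorname{Im}z)^2 .$$

*Proof.* Let $\varphi_w$, $w\in\mathcal H$, be the Lagrange interpolation polynomials on $\mathcal H$. The field $f_z-\sum_w\varphi_w/(z-w)$ is admissible in (12). Call its value of $\mathcal R$ simply $\mathcal R_z$. The divided difference of $f_z$ is $f_z(x)f_z(y)$, so

$$Tu=\mathcal R_z+\sum_{w\in\mathcal H}\frac{\Lambda_w}{z-w}+\Delta(z), \tag{14}$$

where

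$$T=Y-\frac u{2N},\qquad\Lambda_w=\mathcal R[\varphi_w],\qquad\Delta(z)=\xi\Big(\frac{V'(z)-V'}{z-\cdot}\Big).$$

The $\Lambda_w$ are real. Cauchy's formula and $U\le CN$ give $|\Lambda_w|+|\Delta|\le CU$.

*Step 1: the macroscopic scale.* By Lemma 1, the event $\|\xi\|_*\le N^{3/4}$ fails with probability at most $e^{-N}$. On this event Lemma 2 applies to (14). Since $\|\mathcal R_z\|_p\le C$ on $\Gamma_0$,

$$\|U\|_p\le C\big(1+\max_j\|\Lambda_{w_j}\|_p\big). \tag{15}$$

*Step 2: near a wall.* Let $w=w_j$, $r=|z-w|\le r_0$ and $y=\operatorname{Im}z\ge N^{-4}$. Put

$$\varrho=(1+|\epsilon_j|/r)^{1/2},\qquad X=\varrho+|u(z)|/N,\qquad s(z)=\mathcal L(f_z).$$

By (10), $|Y|+|G|\le C\varrho$. Hence $\sum_i|f_z'(x_i)|=|\operatorname{Im}s|/y\le CNX/y$. Moreover $\partial_i\mathcal R_z=(Y-u/N)f_z'(x_i)+O(1/r)$, and the field is $O(1/y)$. So (13) gives

$$\|\mathcal R_z\|_p\le C\|X\|_p/y. \tag{16}$$

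On the hard side of the wall, (10) gives $\rho([w-r,w+r])\ge cr\varrho$. Thus $-\operatorname{Im}G\ge c\varrho y/r$. We have $T=V'-G/2-s/2N$, $\operatorname{Im}s<0$ and $|\operatorname{Im}V'|\le Cy$. Therefore, if $r_0$ is small,

$$\operatorname{Im}T\ge c\varrho y/r. \tag{17}$$

Since $|u|/2N\le|T|+|Y|$, it follows that $X\le C(r/y)|T|$. Also $\|Xu\|_p\ge\frac12\|X\|_p\|u\|_p$. Taking norms in (14) and using (16) now yields

$$\|u(z)\|_p\le C(1+\|U\|_p)\,r/y^2. \tag{18}$$

*Step 3: the particle numbers.* The measure $\xi$ has zero mass on each side of $w$. Hence

$$\int_0^\infty\operatorname{Re}u(w+iy)\,dy=0. \tag{19}$$

The range $y\ge r_0$ contributes $O(U)$. On this vertical line $r=y$, and we define $y_0\in[cN^{-2},N^{-1}]$ by $Ny_0\varrho(y_0)=1$. Apply the inequality

$$\Big|\arctan\frac{y_0}t-\frac{y_0t}{t^2+y_0^2}\Big|\le\frac{Cy_0^2}{t^2+y_0^2}$$

to the positive measures $\mathcal L$ and $N\rho$. It bounds the contribution of $y\le y_0$ by $Cy_0(|u|+N|G|)(w+iy_0)$. By (18), this has norm at most $C(1+\|U\|_p)$.

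For $y_0\le y\le r_0$, divide (14) by $T$. By (16)–(18),

$$\|\mathcal R_z/T\|_p\le\frac Cy\Big(1+\frac{1+\|U\|_p}{Ny\varrho}\Big),\qquad Ny\varrho\ge(y/y_0)^{1/2}.$$

The other poles and $\Delta$ contribute $O(U)$. Thus (19) gives

$$\Big\|\Lambda_w\int_{y_0}^{r_0}\frac{\operatorname{Im}T}{|T|^2}\frac{dy}y\Big\|_p\le C(\ln N+\|U\|_p).$$

The integrand is positive by (17). On the event of Step 1, $|T|\le C$ for $y\ge\epsilon+N^{-1/8}$, so the integral is at least $c\min(\ell,\ln N)$. Consequently

$$\|\Lambda_w\|_p\le C\,\frac{\ln N+\|U\|_p}{\min(\ell,\ln N)}.$$

For small $a$ and large $N$ we can absorb the term in $U$ into (15), which gives $\|U\|_p\le CK$. The second claim follows from (18) when $|\operatorname{Im}z|\ge r/N$, and from $|u|\le2N/|\operatorname{Im}z|$ otherwise. ∎

### B. The gaps are almost empty

Until the end of Section V, narrow gases are balanced and $\mu$ exceeds a large constant. Then $K\le C\ln\mu$, since $\ln N=\ell+\ln\mu$. Let $\mathcal N_j$ and $\mathcal N_j'$ count the particles in the $j$-th narrow gap within distances $\frac{15}{16}|\epsilon_j|$ and $\frac34|\epsilon_j|$ of the wall.

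**Lemma 5.** *We have $\|\mathcal N_j\|_p\prec1$ and $\mathbb E\mathcal N_j'\prec1/\mu$.*

*Proof.* Take $w_j=0$ and $\epsilon_j>0$. Suppose that $f$ has a smooth extension to $\mathbb C$ that vanishes at infinity and satisfies

$$|\bar\partial f|\le C(\operatorname{Im}z)^2r^{-3}\mathbf 1_{|z|\le r},\qquad N^{-3}\le r\le r_0 .$$

The Cauchy–Pompeiu formula and Lemma 4 give $\|\xi(f)\|_p\le CK$.

Cover $(\epsilon_j/\mu^2,\frac{15}{16}\epsilon_j)$ by $O(\ln\mu)$ dyadic bumps supported in the gap. Cover $(0,\epsilon_j/\mu^2]$ by one more bump $f$ on that scale, for which $N\rho(f)\le C$. This proves the first bound.

Let $x_*=\frac78\epsilon_j$. Take $v=1$ on $(0,\frac34\epsilon_j]$, decreasing smoothly to zero at $x_*$, and $v=0$ elsewhere. The boundary term at the wall has a sign, and integration by parts gives

$$\mathbb E\sum_i\Big[v'(x_i)+\beta v(x_i)\Big(\sum_{l\ne i}\frac1{x_i-x_l}-NV'(x_i)\Big)\Big]\le0 .$$

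Pairs with both particles in $(0,\frac{15}{16}\epsilon_j)$ contribute at least $-C\mathcal N_j^2/\epsilon$. If $x_l$ lies outside this interval and $0<x_i<x_*$, then $1/(x_i-x_l)\ge1/(x_*-x_l)$.

Let $f$ equal $1/(x_*-x)$ outside the interval, with the pole cut off smoothly on scale $\epsilon$. Then $\epsilon f$ has an extension as above, so $\|\xi(f)\|_p\prec1/\epsilon$. The sum of $1/(x_*-x_l)$ over the outside particles equals $NG(x_*)+\xi(f)+O(\mathcal N_j/\epsilon)$. Finally, $G(x_*)-V'(x_i)=-Y(x_*)+O(\epsilon)\ge c$. Hence

$$cN\,\mathbb E\mathcal N_j'\le C\epsilon^{-1}\mathbb E\big[\mathcal N_j+\mathcal N_j^2+\epsilon\mathcal N_j|\xi(f)|\big]\prec\epsilon^{-1}.\qquad∎$$

Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac34,1]$. Put $\chi(x)=\chi_0((x-w_j)/\epsilon_j)$ in the $j$-th narrow gap and $\chi=1$ elsewhere. We insert the weight $\prod_i\chi(x_i)$ in the gas. By Lemma 5, this changes $\ln Z$ by an amount $\prec1/\mu$. It adds $\mathcal L(v\chi'/\chi)F$ to the right side of (12). For separated gases take $\chi=1$.

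Choose contours $\Gamma'$ and $\Gamma=\sum_i\Gamma_i$, each with one loop around every interval available to the particles, with $\Gamma'$ inside $\Gamma$. At a narrow gap, the two loops of $\Gamma$ run vertically through $w_j+\epsilon_j/4$. Those of $\Gamma'$ cross the axis at $w_j+\epsilon_j/8$ and $w_j+3\epsilon_j/8$, and lean at $45^\circ$ over their own cuts. Elsewhere the contours run at distances $r_0$ and $r_0/2$ from $D$. For $z\in\Gamma$ and $x$ on or inside $\Gamma'$ we then have $|z-x|\ge c(d(z)+d(x))$. On either contour,

$$\int|dz|/d\le C\ell,\qquad\int|dz|/d^2\le C/\epsilon .$$

On these contours, and within distance $c\,d(z)$ of them,

$$\|u(z)\|_p\prec1/d(z). \tag{20}$$

Away from the real axis or from the walls this is Lemma 4. Near a crossing point, restrict $u$ to the event that all particles lie in $\operatorname{supp}\chi$. Then $\ln\|u\|_p$ is subharmonic in a disc of radius $c\,d(z)$. Averaging the logarithm of the bound in Lemma 4 over a circle gives (20), because $\ln(1/|y|)$ is integrable.

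### C. Mean and covariance

For $z\in\Gamma$ define $c_0,\dots,c_g$ by

$$\sum_ic_i\oint_{\Gamma_i}\frac P\sigma=\frac{P(z)}{\sigma(z)}\qquad\text{for all polynomials with }\deg P\le g. \tag{21}$$

For $x$ inside $\Gamma$ put

$$v_z(x)=\frac{\sigma(x)}{Y(x)}\Big[\frac1{\sigma(z)(z-x)}-\sum_ic_i\oint_{\Gamma_i}\frac{d\zeta}{\sigma(\zeta)(\zeta-x)}\Big]. \tag{22}$$

This field is holomorphic and vanishes at the hard edges.

**Lemma 6.** *Inside $\Gamma_i$ we have $\Xi v_z=f_z-c_i$. On and inside $\Gamma'$ we have $|v_z|\le C/d(z)$.*

*Proof.* For $x\notin\Sigma$, shrink the loops in (22) past $x$. We obtain $f_z-c_i-Yv_z=\mathcal C$, where

$$\mathcal C(x)=\frac{1-\sigma(x)/\sigma(z)}{z-x}-\sigma(x)\sum_lc_l\oint_{\Sigma_l}\frac{d\zeta}{\sigma(\zeta)(x-\zeta)}. \tag{23}$$

The function $\mathcal C$ is bounded and holomorphic off $\Sigma$, and it vanishes at infinity by (21). Its jump across $\Sigma$ is $-2\pi i\rho v_z$. So it is the Stieltjes transform of $\rho v_z$, and $\Xi v_z=Yv_z+\mathcal C=f_z-c_i$.

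For separated gases in a bounded set, the bound follows by compactness. For $\Sigma_i=[iR,iR+4]$ we have $|\sigma|\asymp R^g$ on the contours. Use in (21) the Lagrange polynomials with nodes $0,R,\dots,gR$. After multiplication by $R^g$, the matrix of the system tends to an invertible diagonal matrix. So the $c_i$ and $v_z$ are bounded.

For narrow gases, write $\sum_ic_i\Gamma_i$ as a multiple of $\Gamma$ plus, for each gap, the jump of $c_i$ times the sum of the loops to its left. The cycle $\Gamma$ contributes nothing to (22). By (A1) in the Appendix, the jumps are $O(1/(\ell d(z)))$ at narrow gaps and $O(1/d(z))$ at the gaps of $\rho^\circ$. The corresponding integrals in (22) are $O(\ell/d(x))$ and $O(1)$. Since $|\sigma/Y|\le Cd(x)$ and $|\sigma(z)|\asymp d(z)$, the bound follows. ∎

We can now prove (20) for separated gases. Lemma 1 gives $\|u\|_p\prec N^{1/2}$. By Lemma 6,

$$u(z)=\mathcal R[v_z]+Q[v_z]/2N,\qquad Q[v_z]=\oint_{\Gamma'}v_zu^2. \tag{24}$$

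So (13) improves the bound to $\|u\|_p\prec1$. The contours can be chosen arbitrarily close to the $D_i$, so this holds on both $\Gamma$ and $\Gamma'$.

Let $\nu=\nu_c+\sum_e\alpha_e\delta_e$, with $\nu_c$ the minimizer in (3), and let $G_\nu(z)=\nu(f_z)$. The measure $\nu$ has zero mass on each cut. Inside each cut, $\int\ln|x-y|\,d\nu(y)-\ln\rho(x)$ is constant. Define

$$\mathcal D_1(z)=\mathbb Eu(z)-\tfrac b\beta G_\nu(z),$$

$$\mathcal D_2(z,z')=\mathbb E[u(z)u(z')]-\tfrac{b^2}{\beta^2}G_\nu(z)G_\nu(z')-\tfrac1\beta\rho(v_zf_{z'}').$$

**Lemma 7.** *For $z,z'\in\Gamma$,*

$$|\mathcal D_1(z)|\prec\frac1{\mu\,d(z)},\qquad|\mathcal D_2(z,z')|\prec\frac1{\mu\,d(z)d(z')}. \tag{25}$$

*Moreover,*

$$W(z):=\tfrac12\rho(v_zf_z')=\sum_e\Big[\frac1{16(z-e)^2}+\frac{\partial_e\ln\tau}{z-e}\Big]. \tag{26}$$

*Proof.* By (20), Lemma 6 and Cauchy's formula on $\Gamma'$,

$$\|Q[v_z]\|_p+\|\xi(v_z')\|_p\prec\frac1{\epsilon\,d(z)},\qquad\|\xi(v_zf_{z'}')\|_p\prec\frac1{\epsilon\,d(z)d(z')}.$$

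In the term containing $\chi'/\chi$, the denominator cancels against the weight. That term is therefore controlled by $C\sum_j\mathcal N_j/(\epsilon d(z))$ under the unweighted law. Now insert (24) in (12), first with $F=1$ and then with $F=u(z')$. We obtain (25) with $\rho(v_z')$ in place of $G_\nu(z)$.

These two quantities are equal. The function $YG_\nu-Y'$ has no jump across $\Sigma$, because the boundary values of $G_\nu$ add up to $2Y'/Y$. It has at most simple poles at the hard edges, where $v_z$ vanishes. Also $\oint G_\nu\mathcal C=0$, by decay at infinity. Hence

$$G_\nu(z)=\nu(\Xi v_z)=\oint_{\Gamma'}G_\nu Yv_z=\oint_{\Gamma'}Y'v_z=-\oint_{\Gamma'}Yv_z'=\rho(v_z').$$

To prove (26), note that $W(z)=-\frac12\mathcal C'(z)$. Subtracting $c_0$ from all the $c_l$ changes (23) only by a constant. By (21), $c_l-c_0=P_l(z)/\sigma(z)$, where $P_1,\dots,P_g$ are the polynomials of degree less than $g$ with $\oint_{\Sigma_i}P_l/\sigma=\delta_{il}$ for $1\le i\le g$. Using

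$$(\partial_x+\partial_\zeta)\frac{\sigma(x)}{\sigma(\zeta)(x-\zeta)}=-\frac{\sigma(x)}{2\sigma(\zeta)}\sum_e\frac1{(x-e)(\zeta-e)},$$

we find

$$W(z)=-\frac{\sigma''(z)}{4\sigma(z)}-\frac14\sum_e\sum_{l=1}^g\frac{P_l(z)}{z-e}\oint_{\Sigma_l}\frac{d\zeta}{\sigma(\zeta)(\zeta-e)}.$$

So $W$ is rational, and it vanishes at infinity because $v_z\to0$. The first term gives the double poles in (26) and the residues $-\frac18\sum_{e'\ne e}(e-e')^{-1}$. For the second, Jacobi's formula reads

$$\partial_e\ln|\det\mathsf P|=\frac12\sum_l\oint_{\Sigma_l}\frac{P_l(\zeta)\,d\zeta}{\sigma(\zeta)(\zeta-e)}.$$

We may replace $P_l(\zeta)$ here by $P_l(e)$, since the map $P\mapsto(P-P(e))/(\zeta-e)$ is nilpotent and has trace zero. So the second term has residue $-\frac12\partial_e\ln|\det\mathsf P|$ at $e$. This proves (26). ∎

## V. Calculation of the prefactor

**Proposition 8.** *For separated gases, and for balanced narrow gases with $\mu$ large, $|\ln(Z/\mathcal Z_N[\rho])|\prec1/\mu$.*

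Theorem 2 follows from this proposition and Lemmas 1 and 3(b). We prove the proposition by deforming $\rho$.

### A. The differential identity

Let $\rho_t$ be a smooth family of regular densities whose cuts have constant masses. Near each cut put $v=-Y^{-1}\partial_t\int_e^zY$, where $e$ is either edge of that cut. This field is holomorphic, and it satisfies $\dot\rho+(v\rho)'=0$ and $v(e)=\dot e$. Its flow $\mathcal T_t$ transports the density. In particular

$$\dot H=\rho(v'),\qquad\partial_t\ln A_e=-(1+\alpha_e)v'(e).$$

Differentiating the Euler–Lagrange equality along the flow shows that $\dot V+\Xi v$ is constant on each cut. By analyticity it is constant inside each loop, so $\xi(\dot V+\Xi v)=0$. Changing variables by the flow in $Z$ therefore gives

$$\partial_t\big(\ln\hat Z-bNH\big)=\oint_\Gamma\big(bv'\,\mathbb Eu+\theta v\,\mathbb Eu^2\big)+\mathbb E\,\mathcal L\Big(\frac{\dot\chi+v\chi'}\chi\Big). \tag{27}$$

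Next we differentiate $\mathcal A_N$. Expanding the atoms shows that $\Phi$ is the maximum, over $\nu=\nu_c+\sum\alpha_e\delta_e$ with $\nu_c$ as in (3), of

$$\tfrac12\iint_{x\ne y}\ln|x-y|\,d\nu\,d\nu-\int\ln(\pi\rho)\,d\nu, \tag{28}$$

where $\pi\rho(e)$ is read as $A_e$. Transporting $\rho$ and $\nu$ by $\mathcal T_t$ adds to (28) the quantity

$$\tfrac12\iint\ln\frac{\mathcal T_t(x)-\mathcal T_t(y)}{x-y}\,d\nu\,d\nu+\nu(\ln\mathcal T_t')+\tfrac12\sum_e\alpha_e^2\ln\mathcal T_t'(e).$$

The double integral now includes the diagonal. This is a smooth perturbation of a strictly concave quadratic problem, so

$$\dot\Phi=\tfrac12\oint_\Gamma vG_\nu^2+\nu(v')+\tfrac18\sum_ev'(e).$$

Since $b^2/\beta=(\gamma+1)/2$, equations (5) and (26) give

$$\partial_t\ln\mathcal A_N=\oint_\Gamma vW+\frac{b^2}\beta\Big(\tfrac12\oint_\Gamma vG_\nu^2+\nu(v')\Big).$$

Subtracting this from (27) leaves only error terms:

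$$\partial_t\ln\frac Z{\mathcal Z_N}=\oint_\Gamma\big(bv'\mathcal D_1(z)+\theta v\,\mathcal D_2(z,z)\big)+\mathbb E\,\mathcal L\Big(\frac{\dot\chi+v\chi'}\chi\Big). \tag{29}$$

### B. The classical ensembles

Consider $V=x^2/4$ on $\mathbb R$, $V=x/2$ on $[0,\infty)$ and $V=0$ on $[0,4]$. Their equilibrium measures are the semicircle, Marčenko–Pastur and arcsine laws, each on an interval of length 4. Put $\varkappa=N+\theta N(N-1)$. By Selberg's integral and its limits [20], $\Gamma(1+\theta)^NZ_N$ equals respectively

$$\frac{(2\pi)^{N/2}B_N}{(\theta N)^{\varkappa/2}},\qquad\frac{B_N^2\,N!}{(\theta N)^\varkappa\,\Gamma(1+\theta N)},\qquad\frac{4^\varkappa B_N^3\,N!^2}{\Gamma(1+\theta N)^2\prod_{j=N-1}^{2N-2}\Gamma(2+\theta j)}.$$

By (4) and Stirling's formula, each $Z_N$ has the form (6) up to a factor $1+O(1/N)$, with $\mathcal A_N$ replaced by the last column of the table.

| Law | $S$ | $H$ | $A_e$ | $\Phi$ | Remaining factor |
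|---|---|---|---|---|---|
| Semicircle | $3/8$ | $\ln2\pi-\frac12$ | $1,\ 1$ | $-\frac12\ln2$ | $\omega N^{\gamma/12}$ |
| Marčenko–Pastur | $3/4$ | $\ln2\pi-1$ | $1$ (hard), $\frac14$ (soft) | $\frac12\ln2$ | $\omega^2\theta^{-1/2}N^{\gamma/6}$ |
| Arcsine | $0$ | $\ln\pi$ | $\frac12,\ \frac12$ | $-\frac12\ln2$ | $\omega^3\theta^{-1}2^{-1-13\gamma/12}N^{\gamma/4}$ |

In all three cases $\tau=2^{-1/4}$, and substitution in (5) gives exactly the last column. So Proposition 8 holds for these laws.

### C. Separated gases

On each cut, interpolate linearly to the classical density with the same mass and the same edge exponents. Then move the cuts affinely to $[iR,iR+4]$, for a large fixed $R$. By (25) and (29), these two steps change $\ln(Z/\mathcal Z_N)$ by an amount $\prec1/N$.

Now increase $R$ to $N^2$. The field $v$ equals $i$ near the $i$-th cut. The function $\mathcal D_2$ is holomorphic outside the $D_i$ and vanishes at infinity in each variable. Hence

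$$\oint_\Gamma v\,\mathcal D_2(z,z)=\sum_{i\ne l}\oint_{\Gamma_i}\oint_{\Gamma_l}\frac{i-l}{z-z'}\,\mathcal D_2(z,z').$$

This has modulus $\prec1/(NR)$, so the total change is again $\prec1/N$.

At $R=N^2$, the interaction between different cuts in (9) is $O(N^2/R^2)$, because $\xi$ has zero mass on each $D_i$. So $\hat Z$ factorizes into classical terms with $n_i=N\rho(\Sigma_i)$ particles.

The formula $\mathcal Z_Ne^{\beta N^2S}$ factorizes in the same way, up to $1+O(1/R)$. The entropy term and the numbers $NA_e$ depend only on $N\rho$ on each cut. The interaction between cuts in (28) is $O(R^{-2})$, again by neutrality. Finally, let $\mathsf V=\prod_{i<l}(l-i)R$. Then $|\det\mathsf P|=\mathsf V^{-1}(1+O(1/R))$, and pairs of edges from different cuts contribute $\mathsf V^{-1/2}(1+O(1/R))$ to $\tau$. The powers of $\mathsf V$ cancel. This proves Proposition 8 for separated gases.

### D. Narrow gases

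Replace $\epsilon_j$ by $\mathrm e^t\epsilon_j$ and $Y^\circ$ by $(1+P_t)Y^\circ$. Here $P_t$ is the polynomial of degree at most $g$ that keeps all $g+1$ masses fixed. The matrix $(\int_{\Sigma_i}x^l\rho)$ is uniformly invertible, since a polynomial with zero integral on a cut has a zero there. With $\epsilon$ and $\ell$ now taken at time $t$, the masses at fixed $P_t$ vary at rate $O(\epsilon\ell)$. So $P_t$ and $\dot P_t$ are $O(\epsilon\ell)$. The gas stays narrow, with $2a$ in place of $a$, until $\epsilon$ reaches a small constant.

We have

$$\frac{\dot Y}Y=\frac{\dot P_t}{1+P_t}-\frac12\sum_j\frac{\epsilon_j}{z-w_j-\epsilon_j}.$$

Integrate from the nearest edge of the relevant cut, and use $\ell d\le C\ln(2d/\epsilon)$. Near $\Gamma$, and where $\chi'\ne0$, this gives

$$|v|+d\,|v'|\le C\epsilon\ln(2d/\epsilon).$$

By (25), the contour integral in (29) is

$$\prec\frac1\mu\int_\Gamma\frac{\epsilon\ln(2d/\epsilon)}{d^2}|dz|\le\frac C\mu .$$

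The last term of (29) is at most $C\sum_j\mathbb E\mathcal N_j'\prec1/\mu$. Since $\mu$ grows like $\mathrm e^t$, the integral of these errors is $\prec1/\mu$, with the initial value of $\mu$. At the final time, Lemma 1 identifies the gas with a separated one, up to an exponentially small error. This proves Proposition 8 and Theorem 2. ∎

## VI. Number statistics

### A. Moving the walls

To sum over the fillings we need a bound for those that Theorem 2 does not cover.

**Lemma 9.** *For $\mathbf q$ near $\bar{\mathbf q}$,*

$$\ln(Z_{\mathbf q}/Z_{\mathbf p})=-\beta N^2\big(S[\rho_{\mathbf q}]-S[\rho_{\mathbf p}]\big)+O\big((1+\mu)\ln N\big). \tag{30}$$

*If also $|\mathbf k|\le B\ln N$, then*

$$Z_{\mathbf q}/Z_{\mathbf p}\asymp(\ln N)^{-m/2}e^{-\beta\pi^2|\mathbf k|^2/(2\ln N)}. \tag{31}$$

*Proof.* Keep $V$ and $\mathbf n$ fixed. Move the walls until every $k_j$ equals $C_1(|\mathbf k|+\ln N)$, where $\mathbf k$ is the initial vector and $C_1$ is large. The displacements are $O((|\mathbf k|+\ln N)/N)$, and $Z_{\mathbf p}$ does not change.

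At the final position Proposition 8 applies. Integrating (A3) along the ray from $\mathbf k=0$ gives $N(H[\rho_{\mathbf q}]-H[\rho_{\mathbf p}])=O(1+\mu)$. Together with (A2), this shows that $\hat Z_{\mathbf q}/\hat Z_{\mathbf p}=\ell^{-m/2}e^{O(1+\mu)}$ there.

A change of variables along $\varphi_w$, made both in $Z$ and in the variational problem, gives

$$\partial_w\ln\hat Z_{\mathbf q}=-\beta N\lambda_w,\qquad\lambda_w=\mathbb E\Lambda_w-\frac b{\beta N}\mathbb E\mathcal L(\varphi_w').$$

By Lemma 4, $|\lambda_w|\le CK$. Integrating along the path proves (30).

If $|\mathbf k|\le B\ln N$, then $\epsilon\le C/N$ and $K\le C$ along the path. Take the expectation of (14), and use (12) with $F=1$:

$$Y\,\mathbb Eu=\sum_{w\in\mathcal H}\frac{\lambda_w}{z-w}+\mathbb E\Delta+\frac{\mathbb Eu^2}{2N}-\frac b\beta\Big(G'+\frac{\mathbb Eu'}N\Big).$$

Let $w$ be a wall and $z=w+iy$, with $y_0\le y\le r_0$. Here $y_0\asymp1/N$ and $|G'|\le C(1+\epsilon/y^2)$. By Lemma 4,

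$$\mathbb Eu=\frac{\lambda_w}{iyY}+O\Big(1+\frac1{Ny^2}\Big),\qquad\operatorname{Im}Y\asymp|Y|\asymp1 .$$

The other ranges of $y$ contribute $O(1)$ to the expectation of (19). Hence $|\lambda_w|\le C/\ln N$, and $\ln\hat Z_{\mathbf q}$ changes by $O(1)$ along the path. In this range the energy in (11) equals $\pi^2|\mathbf k|^2/(2\ln N)+O(1)$. This proves (31). ∎

### B. Proof of Theorem 1

*Macroscopic deviations.* Suppose that $\kappa$ tends to a regular value other than $\bar\kappa$. Apply Lemma 1 to the gas conditioned on $N_{\mathcal I}=n$. Up to a relative error $o(1)$, we may keep only configurations that lie near the cuts of $\rho_\kappa$ and have fillings $N\rho_\kappa(\Sigma_i)+h_i$ with $|\mathbf h|\le N^{2/3}$.

By Proposition 8 and Lemma 3(a), the term with bounded $\mathbf h$ is $(1+o(1))\mathcal Z_N[\rho_\kappa]\mathcal W_{\rho_\kappa}(\mathbf h)$. Every term is at most $C\mathcal Z_N[\rho_\kappa]e^{-c|\mathbf h|^2}$. So the sum is equivalent to $\mathcal Z_N[\rho_\kappa]\Theta_N(\kappa)$. The same argument gives

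$$Z_N\sim\mathcal Z_N[\bar\rho]\,\vartheta_N(\bar\kappa), \tag{32}$$

and (7) follows in this case. With $\mathbf j=N(\mathbf p-\bar{\mathbf p})$ and $\mathbf p$ near $\bar{\mathbf p}$, we also obtain

$$\ln\frac{Z_{\mathbf p}}{Z_N}=-\beta N^2\big(S[\rho_{\mathbf p}]-S[\bar\rho]\big)+O(1+|\mathbf j|),\qquad N^2\big(S[\rho_{\mathbf p}]-S[\bar\rho]\big)\asymp|\mathbf j|^2. \tag{33}$$

*The optimal fillings as $\kappa\to\bar\kappa$.* Let $\varsigma_j=1$ if $w_j$ is a right endpoint of $\mathcal I$, and $\varsigma_j=-1$ otherwise. The constraint $N_{\mathcal I}=n$ implies $\sum_j\varsigma_jk_j=k+O(|\mathbf j|)$. Put $\mathcal F(\mathbf q)=N^2(S[\rho_{\mathbf q}]-S[\bar\rho])$. By (11) and (33), the constrained minimizer $\mathbf q^*$ satisfies

$$\mathbf j^*=o(|k|),\qquad k_j^*=\frac{\varsigma_jk}m+o(|k|),\qquad\mathcal F(\mathbf q^*)=N^2\psi(\kappa)\sim\frac{\pi^2k^2}{2m\ell_k}.$$

So $\rho_\kappa$ is a balanced narrow density. In particular, all $\kappa$ near $\bar\kappa$ are regular.

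*Intermediate deviations.* Let $\ln N\ll|k|\ll N$, so that $\mathcal F(\mathbf q^*)\gg|k|+\ln N$. Write $\mathbf n=N\mathbf q^*+\mathbf h$, and fix a small $c_1>0$.

Fillings outside a fixed neighbourhood of $\bar{\mathbf q}$ have probability at most $e^{-cN^2}$, by Lemma 1. Inside that neighbourhood, (11), (30) and (33) give $\ln(Z_{\mathbf q}/Z_N)=-\beta\mathcal F(\mathbf q)(1+o(1))$, uniformly under the constraint.

If $|\mathbf h|\ge c_1|k|$, then either $|\mathbf j|\ge c|k|$ or $|\mathbf k|\ge(1+c)|k|/\sqrt m$. In both cases $\mathcal F(\mathbf q)\ge(1+c)\mathcal F(\mathbf q^*)$. There are only polynomially many fillings, so these terms are negligible.

If $|\mathbf h|\le c_1|k|$, then $\rho_{\mathbf q}$ is balanced, $\ell\sim\ell_k$, and Theorem 2 applies. By (A2), the ratio $\mathcal A_N[\rho_{\mathbf q}]/\mathcal A_N[\rho_\kappa]$ is bounded, and it tends to one when $\mathbf h=o(|k|)$.

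Let $h_j'$ be the sum of the $h_i$ to the left of $w_j$, and let $\mathbf h''$ list their sums over the blocks. Then $\mathbf h'$ runs over a translate of $\mathbb Z^m\cap\{\sum\varsigma_jh_j'=0\}$ within that hyperplane, a lattice of covolume $\sqrt m$. Independently, $\mathbf h''$ runs over the lattice defining $\vartheta_N(\kappa)$. Taylor's formula, Lemma 3(a) and (A3) give a Gaussian majorant for the terms. They also show that both $\sum_{\mathbf q}Z_{\mathbf q}/\mathcal Z_N[\rho_\kappa]$ and $\Theta_N(\kappa)$ are equivalent to

$$\vartheta_N(\kappa)\sum_{\mathbf h'}e^{-\theta\pi^2|\mathbf h'|^2/\ell_k}\sim\frac{\vartheta_N(\kappa)}{\sqrt m}\Big(\frac{\ell_k}{\theta\pi}\Big)^{(m-1)/2}.$$

With (32), this proves (7) in the present range. By (11), $\frac\pi2N\rho^\circ(w_j)|\epsilon_j|\sim\pi|k|/(m\ell_k)$ at $\mathbf q^*$. Inserting this in (A2) gives (8). Part (i) now follows in general by passing to subsequences along which $\kappa$ converges.

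*Deviations of order $\ln N$.* Let $|k|\le B\ln N$. By Lemma 1, (11), (30) and (33), the fillings with $|\mathbf k|+|\mathbf j|>B'\ln N$ contribute less than any prescribed power of $1/N$ when $B'$ is large. For the others, sum (31) at fixed $\mathbf j$ over the hyperplane $\sum\varsigma_jk_j=k+O(|\mathbf j|)$. The result is at most

$$C(\ln N)^{-1/2}\exp\Big(-\frac{\beta\pi^2k^2}{2m\ln N}+C|\mathbf j|\Big),$$

with a matching lower bound for bounded $\mathbf j$. Summing against the Gaussian weights (33) proves (iii). ∎

## VII. Conclusions

For regular analytic potentials and endpoints in the bulk, the rate function of [1] gives the correct exponent for every deviation $\ln N\ll|k|\le cN$. Together with the entropy term and the prefactor, it gives the probability itself. For one cut and $\ln N\ll|k|\ll N$, the prefactor is a Gaussian normalization times one universal factor for each endpoint.

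For $|k|=O(\ln N)$ the gaps have microscopic width, and we have determined the probability only up to a bounded factor. We have not treated shrinking intervals or endpoints at an edge of the spectrum. Nor have we treated the Cauchy ensemble of [1], whose support is not compact.

## Appendix: Asymptotic analysis of narrow gaps

Let $\rho$ be a balanced narrow density, so that $g=\bar g+m$. All limits are taken as $a\to0$, and no condition on $\mu$ is needed.

*Periods.* We have $\sigma=\sigma^\circ\prod_j\sqrt{(z-w_j)(z-w_j-\epsilon_j)}$. Put $\Pi_0=\prod_j(z-w_j)$ and $\Pi_j=\Pi_0/(z-w_j)$. As a basis of polynomials take $\Pi_1,\dots,\Pi_m$ and $z^l\Pi_0$ for $0\le l<\bar g$. As cycles take, for each gap, the sum of the loops to its left.

On the upper side of the cuts, $\Pi_j/\sigma$ behaves like $1/(\sigma^\circ(w_j+i0)(x-w_j))$ for $\epsilon\ll|x-w_j|\ll1$. Integrating up to the $j$-th gap gives a logarithm. Integrating across it gives a bounded principal value. The cycles belonging to the gaps of $\rho^\circ$ can be moved away from the walls. The period matrix in these bases is therefore

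$$\begin{pmatrix}\operatorname{diag}\Big(\dfrac{\pm\ell}{\pi|\sigma^\circ(w_j)|}\Big)+O(1)&O(1)\\[2mm]O(1)&\tilde{\mathsf P}^\circ+O(\epsilon)\end{pmatrix}, \tag{A1}$$

where $\tilde{\mathsf P}^\circ$ is the period matrix of $\rho^\circ$ after a unimodular change of cycles. On $\Gamma$ we have $\Pi_j/\sigma=O(1/d)$ and $z^l\Pi_0/\sigma=O(1)$. Inverting (A1) gives the bounds on the jumps used in Lemma 6.

*Least-energy measures.* The Stieltjes transform of $\eta_{\mathbf h}$ is $P/\sigma$, where $\deg P<g$ and the periods are prescribed by $\mathbf h$. Write $\mathbf h',\mathbf h''$ as in Section VI. By (A1), the coefficient of $\Pi_j$ in $P$ is

$$\pm\frac{\pi|\sigma^\circ(w_j)|}\ell\big(h_j'+O(|\mathbf h''|+|\mathbf h'|/\ell)\big).$$

The other coefficients are those of the measure $\eta^\circ_{\mathbf h''}$ for $\rho^\circ$, up to $O(|\mathbf h|/\ell)$.

The energy $\mathcal E(\eta_{\mathbf h})$ is the sum over the gaps of $\int_{\rm gap}P/\sigma$ times the mass to the left of the gap. Across the $j$-th narrow gap, $\int\Pi_j/\sigma=\pm\pi/|\sigma^\circ(w_j)|+O(\epsilon)$, and the other basis elements give $O(\epsilon)$. Hence

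$$\mathcal E(\eta_{\mathbf h})=\frac{\pi^2}\ell|\mathbf h'|^2+\mathcal E(\eta^\circ_{\mathbf h''})+O\Big(\frac{|\mathbf h'|^2}{\ell^2}+\frac{|\mathbf h||\mathbf h''|}\ell\Big).$$

*The prefactor.* Let $\mathsf V_w=\prod_{j<l}(w_l-w_j)$. The change of polynomial basis has determinant $\pm\mathsf V_w$, so

$$|\det\mathsf P|\sim|\det\mathsf P^\circ|\;\mathsf V_w^{-1}\prod_j\frac\ell{\pi|\sigma^\circ(w_j)|}.$$

The new edges multiply $\prod_{e<e'}|e-e'|$ by $(1+o(1))\mathsf V_w^4\prod_j|\epsilon_j||\sigma^\circ(w_j)|^4$. Thus

$$\tau\sim\tau^\circ\prod_j|\epsilon_j|^{-1/8}(\pi/\ell)^{1/2}.$$

The function $M$ is the same for $\rho$ and $\rho^\circ$. The first two terms of (3) therefore change by $\frac14\sum_j\ln|\epsilon_j|+o(1)$. Every competitor $\nu_c$ for $\rho$ is also a competitor for $\rho^\circ$, and its value exceeds the minimum for $\rho^\circ$ by $\frac12\mathcal E(\nu_c-\nu_c^\circ)$.

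To build a competitor, spread the mass $O(\epsilon)$ that $\nu_c^\circ$ has in each narrow gap over an adjacent cut. Then correct the masses by some $\eta_{\mathbf h}$ with $\mathbf h''=0$ and $\mathbf h'=O(1)$. The excess is $O(1/\ell)$. So $\Phi=\Phi^\circ+\frac14\sum_j\ln|\epsilon_j|+o(1)$.

At the new hard and soft edges, $A_e\sim\pi\rho^\circ(w_j)|\epsilon_j|^{1/2}$ and $A_e\sim\pi\rho^\circ(w_j)|\epsilon_j|^{-1/2}$ respectively. Also $\omega_s\omega_h=\omega^2\theta^{-1/2}2^{-\gamma/6}$. The total power of $|\epsilon_j|$ in (5) is $-\frac18+\frac{\gamma+1}8+\frac\gamma{24}=\frac\gamma6$. Therefore

$$\frac{\mathcal A_N[\rho]}{\mathcal A_N[\bar\rho]}\sim\prod_{j=1}^m\omega^2\sqrt{\frac\pi{\theta\ell}}\;\Big(\frac\pi2N\rho^\circ(w_j)|\epsilon_j|\Big)^{\gamma/6}. \tag{A2}$$

*The theta weights.* We have $\ln\rho=\ln\rho^\circ+\frac12\sum_l\ln|1-\epsilon_l/(x-w_l)|$. Against $\Pi_j/\sigma$, the first term gives a bounded principal value and the second an absolutely bounded integral. Against $z^l\Pi_0/\sigma$, the integral converges to the one for $\bar\rho$. Together with the energy formula above, and writing $\bar\eta$ for the least-energy measures of $\bar\rho$, this gives

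$$\begin{aligned}\mathcal E(\eta_{\mathbf h})&=(1+o(1))\Big(\frac{\pi^2}\ell|\mathbf h'|^2+\mathcal E(\bar\eta_{\mathbf h''})\Big),\\ \int\ln\rho\,d\eta_{\mathbf h}&=\int\ln\bar\rho\,d\bar\eta_{\mathbf h''}+o(|\mathbf h''|)+O(|\mathbf h'|/\ell).\end{aligned} \tag{A3}$$
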